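# Exact multi-objective models for second- and higher-order stochastic dominance without convexity of the portfolio set

Claude

*Autonomous unpublished manuscript*

**Keywords:** Portfolio decision analysis; Stochastic dominance; Multi-objective programming; Project selection

## Abstract

Liesiö, Kallio, and Argyris (2023) link the portfolios that are efficient under second-order stochastic dominance (SSD) to a family of linear programs. For unequal state probabilities, their theorem needs a convex set of portfolios and a consistency condition on the parameters, and its converse is partial. We remove these restrictions and extend the link to all higher orders. For $n$ states with arbitrary positive probabilities, any bounded set of portfolios and any integer order $d\ge2$, we give an explicit problem with $n+1$ objectives whose Pareto optimal portfolios are exactly the efficient ones. The problem is convex apart from the original portfolio constraints. For SSD it is linear and has $O(n^2)$ additional variables and constraints. For $d\ge3$ it has a convex semi-infinite constraint. The key step is a change of variables that makes stochastic dominance jointly convex in the portfolio and the benchmark. We also show that $n+1$ is the least possible number of objectives among closed semialgebraic models that satisfy a boundedness condition and are exact for every finite set of return vectors. For $n\ge2$, the only exceptions are equally likely states with $d=2$ or $n=2$.

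## 1. Introduction

A firm that selects projects, or an investor who allocates capital, seldom knows the utility function that should govern the choice. Stochastic dominance (SD) supports such decisions by discarding portfolios that a whole class of decision makers would reject. The remaining, efficient portfolios show which decisions depend on risk attitude and which do not. To compute them with multi-objective programming (MOP) methods, one needs a problem whose Pareto optimal solutions are precisely these portfolios. This raises two questions. Is there such a problem with finitely many objectives that adds no nonconvexity to the portfolio constraints? If so, how many objectives does it need?

Three lines of work bear on these questions. First, for SSD and equally likely states, the cumulative sums of the ordered returns give an exact linear model with one objective per state (Ogryczak, 2000; Roman, Darby-Dowman, & Mitra, 2006). Second, dominance over a *fixed* benchmark is a convex constraint (Dentcheva & Ruszczyński, 2003; Lakshmanan, Pichler, & Kopa, 2025), and there are tests for the efficiency of a *given* portfolio (Post, 2003; Kuosmanen, 2004; Kopa & Post, 2015; Fang & Post, 2017). Third, Longarela (2016) describes the portfolios that are optimal for some concave utility function by mixed-integer linear constraints.

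The closest work is Liesiö, Kallio, and Argyris (2023). Their main result (their Theorem 2) treats SSD with unequal rational probabilities and a convex portfolio set. It shows that each efficient portfolio maximizes a weighted sum of tail expectations, taken at levels consistent with the ordering of that portfolio's own returns. Conversely, a consistent maximizer either is efficient or ties with an efficient portfolio. For binary project decisions with unequal probabilities, and for third-order dominance (TSD), their exact models have a continuum of objectives, which is replaced by a grid in computations.

This paper gives one model with finitely many objectives for all of these cases. Let $n\ge2$ be the number of states and $d\ge2$ the integer order of dominance.

- We construct a bijective change of the benchmark variable that makes $d$th-order dominance jointly convex in the portfolio and the benchmark (Theorem 1).
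- We obtain a problem with $n+1$ objectives that yields exactly the efficient portfolios, for any positive probabilities and any bounded portfolio set (Theorem 2). It is convex apart from the portfolio constraints. For SSD project selection it is a mixed-binary linear program.
- We show that auxiliary variables are essential. Without them, a model valid for all return data needs one objective for each distinct positive event probability under SSD, which can mean $2^n-1$ objectives. If $d\ge3$ and $n\ge3$, no finite number suffices (Theorem 3).
- We determine the least number of objectives in the class of semialgebraic models of Definition 3. It is $n+1$, except that it is $n$ when the states are equally likely and either $d=2$ or $n=2$ (Theorem 4).

Several ingredients are borrowed. Maximizing a strictly monotone criterion under a dominance constraint is the idea behind the tests of Kuosmanen (2004) and Kopa and Post (2015). We use the risk measures of Krokhmal (2007) and their relation to SD (Pichler, 2024). Adding a convex function to offset concavity is the basic device of difference-of-convex analysis (Hartman, 1959). The lower bounds use the counting argument of Dushnik and Miller (1941); see Hack, Braun, and Gottwald (2022) for the dimension of ordinary majorization. Löhne and Weißing (2016) reduce optimization under a polyhedral cone order to a MOP problem with one more objective, but SD is not a cone order on return vectors. To our knowledge, the joint convexity, the resulting model and the bounds on the number of objectives are new.

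Section 2 fixes the notation. Section 3 develops the model, Section 4 bounds the number of objectives, and Section 5 gives an example. Section 6 concludes. The longer proofs are in Appendix A.

## 2. Portfolio selection and stochastic dominance

The states $i\in N=\{1,\dots,n\}$, $n\ge2$, have probabilities $p_i>0$, and $p_*=\min_i p_i$. We write $e=(1,\dots,1)^T$ and $s_+=\max\{s,0\}$. Inequalities between vectors are componentwise.

The feasible portfolios of $m$ assets form a nonempty bounded set $\Lambda\subset\mathbb R^m$ with no further structure. It may be a polytope, a subset of $\{0,1\}^m$, or a mixed-integer set. Portfolio $\lambda$ has the state-specific returns $r^\lambda=r\lambda\in\mathbb R^n$. Adding a constant to all portfolio returns changes no dominance relation, so we assume $0\le r^\lambda\le\bar r e$ on $\Lambda$.

For $x\in\mathbb R^n$, let $F^1_x$ be the distribution function of the return that equals $x_i$ in state $i$. Its repeated integrals are

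$$F_x^d(t)=\frac1{(d-1)!}\sum_{i\in N}p_i\,(t-x_i)_+^{d-1},\qquad d=2,3,\dots$$

**Definition 1.** We write $y\succeq^d x$ if $F_y^d(t)\le F_x^d(t)$ for all $t\in\mathbb R$. We write $y\succ^d x$ if, in addition, $x\succeq^d y$ fails.

**Definition 2.** Portfolio $\lambda\in\Lambda$ is *efficient of order $d$* if no $\tau\in\Lambda$ satisfies $r^\tau\succ^d r^\lambda$.

The superscript $d$ is omitted when the order is clear. A feasible solution of a maximization problem is *Pareto optimal* if no feasible solution is at least as good in every objective and better in one.

For SSD we also use the Lorenz curve $L_x(q)$, the integral over $[0,q]$ of the quantile function of $x$. It is convex and piecewise linear. Moreover, $y\succeq^2x$ holds if and only if $L_y\ge L_x$ on $[0,1]$ (Ogryczak & Ruszczyński, 2002).

One objective of the model must respond to every strict improvement. For $y\in\mathbb R^n_+$, put

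$$g_2(y)=\sum_{i,j\in N}p_ip_j\min\{y_i,y_j\},\qquad g_d(y)=-\sum_{i\in N}\frac{p_i}{1+y_i}\quad(d\ge3).\tag{1}$$

These functions are continuous and concave. The first is the mean–Gini criterion of Yitzhaki (1982). The next lemma collects standard facts.

**Lemma 1.** *Let $d\ge2$.*

1. *The relation $\succeq^d$ is closed, reflexive and transitive. It is preserved by positive scaling and by adding a common constant. Two vectors weakly dominate each other exactly when they have the same distribution.*
2. *If $y\ge x$ and $y\ne x$, then $y\succ^d x$. If $y\succ^2x$, then $y\succ^dx$.*
3. *If $y\succeq^dx$, then $\min_iy_i\ge\min_ix_i$ and $p^Ty\ge p^Tx$.*
4. *If $x,y\ge0$ and $y\succeq^dx$, then $g_d(y)\ge g_d(x)$, with strict inequality if $y\succ^dx$.*

## 3. Exact models for the SD-efficient frontiers

### 3.1. The benchmark as a decision variable

We shall require the portfolio to dominate a benchmark, and maximize the benchmark in every state. Done directly, this destroys convexity. With two equally likely states, the return $(0,2)$ weakly dominates the benchmarks $(0,2)$ and $(2,0)$, but not their average $(1,1)$.

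The remedy is to describe the benchmark in other coordinates. For $w\in\mathbb R^n$, define

$$\Gamma_2(w)=\frac1{p_*}\sum_{i,j\in N}p_i\max\{w_i,w_j\}.\tag{2}$$

For $d\ge3$, let $M=3(d-2)/p_*$ and define

$$\Gamma_d(w)=M\sum_{i,j,l\in N}\Big(\sqrt{(w_i-w_l)^2+(w_j-w_l)^2}+w_i+w_j+2w_l\Big).\tag{3}$$

The benchmark with coordinates $w$ is

$$B_d(w)=w+\Gamma_d(w)\,e.\tag{4}$$

Each $\Gamma_d$ is convex and positively homogeneous. It is also nondecreasing. For (3), this holds because $\sqrt{(a-c)^2+(b-c)^2}$ is 1-Lipschitz in $a$ and in $b$, and $\sqrt2$-Lipschitz in $c$.

Furthermore, $\Gamma_d(w+se)=\Gamma_d(w)+s\kappa$ with $\kappa=\Gamma_d(e)>0$. Hence $B_d$ is a nondecreasing bijection of $\mathbb R^n$, with

$$B_d^{-1}(x)=x-\frac{\Gamma_d(x)}{1+\kappa}\,e.\tag{5}$$

Thus every benchmark is still available. In the new coordinates, dominance is a convex constraint.

**Theorem 1.** *For every integer $d\ge2$ and all positive state probabilities, the set*

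$$\mathcal C_d=\{(y,w)\in\mathbb R^n\times\mathbb R^n\mid y\succeq^dB_d(w)\}$$

*is a closed convex cone. Moreover, $(y,w)\in\mathcal C_2$ if and only if there are $\psi,\phi\in\mathbb R^{n\times n}$ and $\gamma\in\mathbb R$ such that*

$$\begin{aligned}
&\psi_{ij}\ge w_i,\qquad \psi_{ij}\ge w_j &&\forall\, i,j\in N,\\
&p_*\gamma=\textstyle\sum_{i,j}p_i\psi_{ij},\\
&\phi_{ij}\ge w_j+\gamma-y_i,\qquad \phi_{ij}\ge0&&\forall\, i,j\in N,\\
&\textstyle\sum_ip_i\phi_{ij}\le\sum_ip_i(\psi_{ij}-w_i)&&\forall\, j\in N.
\end{aligned}\tag{6}$$

The proof is in Appendix A.2, and its idea is as follows. Dominance amounts to comparing a family of concave certainty equivalents $\rho_\beta$. Membership in $\mathcal C_d$ therefore means $\rho_\beta(y)\ge\rho_\beta(w)+\Gamma_d(w)$ for all $\beta$. The curvature of $\rho_\beta$ is unbounded, but it can be controlled by triples of states, uniformly in $\beta$. As a result, the single function $\Gamma_d$ makes all the right-hand sides convex. In (6), overstating $\psi$ never helps, because it raises the benchmark by enough to cancel the slack gained.

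### 3.2. Efficient frontiers for arbitrary sets of portfolios

We now maximize the $n$ coordinates of the benchmark together with the criterion (1). This gives the main result.

**Theorem 2.** *Let $d\ge2$ be an integer, let the state probabilities be positive, and let $\Lambda$ be any portfolio set as in Section 2. Portfolio $\lambda\in\Lambda$ is efficient of order $d$ if and only if, for some $w\in\mathbb R^n$, the pair $(\lambda,w)$ is Pareto optimal for*

$$\operatorname*{v-max}_{\lambda\in\Lambda,\ w\in\mathbb R^n}\ \big(w_1,\dots,w_n,\ g_d(r^\lambda)\big)\quad\text{subject to}\quad(r^\lambda,w)\in\mathcal C_d.\tag{7}$$

*The $n+1$ objectives are concave, and the constraint $(r^\lambda,w)\in\mathcal C_d$ is convex in $(\lambda,w)$.*

**Proof.** Convexity of the constraint follows from Theorem 1.

Suppose that $(\lambda,w)$ is feasible and $r^\tau\succ r^\lambda$ for some $\tau\in\Lambda$. Then $(\tau,w)$ is feasible by transitivity, and $g_d(r^\tau)>g_d(r^\lambda)$. Hence $(\lambda,w)$ is not Pareto optimal.

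Conversely, let $\lambda$ be efficient and put $w=B_d^{-1}(r^\lambda)$, so that $(\lambda,w)$ is feasible. If $(\tau,w')$ is feasible and $w'\ge w$, then

$$r^\tau\succeq B_d(w')\ge B_d(w)=r^\lambda.$$

Since $\lambda$ is efficient, these three vectors have the same distribution. Thus $g_d(r^\tau)=g_d(r^\lambda)$. Lemma 1(2) gives $B_d(w')=B_d(w)$, so $w'=w$. Hence $(\lambda,w)$ is Pareto optimal. ∎

The equivalence alone would also hold with $B_d$ replaced by the identity. The purpose of (4) is to obtain it without introducing any nonconvexity.

For $d\ge3$ the constraint is semi-infinite, as is the usual constraint with a fixed benchmark. A given pair $(y,w)$ can nevertheless be checked exactly, because $F^d_{B_d(w)}-F^d_y$ is piecewise polynomial with at most $2n+1$ pieces.

### 3.3. A linear model for the SSD-efficient frontier

For SSD, substituting (6) into (7) and linearizing $g_2$ gives a linear model with $O(n^2)$ additional variables and constraints.

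**Corollary 1.** *Portfolio $\lambda\in\Lambda$ is SSD-efficient if and only if it is part of a Pareto optimal solution to*

$$\begin{aligned}
\operatorname*{v-max}_{\lambda,w,\gamma,\psi,\phi,\zeta}\quad&\Big(w_1,\dots,w_n,\ \sum_{i,j\in N}p_ip_j\zeta_{ij}\Big)\\
&\text{constraints (6) with }y=r^\lambda,\\
&\zeta_{ij}\le r^\lambda_i,\quad\zeta_{ij}\le r^\lambda_j\qquad\forall\, i,j\in N,\\
&\lambda\in\Lambda.
\end{aligned}\tag{8}$$

All the additional variables are continuous. In project selection, the only binary variables of (8) are therefore the project decisions.

The proof of Theorem 2 remains valid if the bound $w\ge-\bar re$ is added, because $B_d^{-1}(r^\lambda)$ satisfies it by (5). The feasible $w$ are then bounded, since $p^Tw+\Gamma_d(w)\le\bar r$ by Lemma 1(3).

In a multi-objective linear program, a solution is Pareto optimal exactly when it maximizes a weighted sum with strictly positive weights (Isermann, 1974). In the setting of Theorem 2 of Liesiö et al. (2023), we thus get a full equivalence with no consistency condition.

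**Corollary 2.** *Let $\Lambda$ be a polytope, and add the bound $w\ge-\bar re$ to (8). For every strictly positive weight vector in $\mathbb R^{n+1}$, the weighted sum of the objectives has a maximizer, and every maximizing portfolio is SSD-efficient. Every SSD-efficient portfolio is obtained in this way.*

## 4. The number of objectives

The bounds below concern models that may depend on $n$, $p$ and $d$, but must work for all return data. They already hold for project selection. Indeed, every finite set $X\subset\mathbb R^n_+$ is the set of returns of a problem in which exactly one project is chosen.

### 4.1. Objectives that depend on the returns alone

With equally likely states, the objectives $L_y(1/n),\dots,L_y(1)$ describe SSD without a benchmark. The next result shows what this approach costs in general. Let $D(p)$ be the number of distinct values of $\sum_{i\in S}p_i$ over nonempty $S\subseteq N$.

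**Theorem 3.** *Let $f:\mathbb R^n_+\to\mathbb R^K$ be any function. Suppose that in every two-point set, the points that are Pareto optimal for $f$ are exactly those that are efficient of order $d$.*

1. *If $d=2$, then $K\ge D(p)$, and this bound is attained.*
2. *If $d\ge3$ and $n\ge3$, then no such $f$ exists for any finite $K$.*

The proof is in Appendix A.3. For equal probabilities $D(p)=n$, whereas $D(p)=2^n-1$ for almost all $p$.

### 4.2. Models with auxiliary variables

A model with auxiliary variables can be described by the objective vectors that are attained or exceeded at each return vector. Recall that a set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

**Definition 3.** A *model with $K$ objectives* is a closed semialgebraic set $H\subseteq\mathbb R^n_+\times\mathbb R^K$ whose sections $H(y)=\{f\mid(y,f)\in H\}$ satisfy:

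- (M1) If $f\in H(y)$ and $f'\le f$, then $f'\in H(y)$.
- (M2) The set $\{f'\in H(y)\mid f'\ge f\}$ is bounded for all $y$ and $f$.

The model is *exact* if, for every finite $X\subset\mathbb R^n_+$, the efficient points of $X$ are precisely the vectors $y$ that occur in Pareto optimal solutions to $\operatorname{v-max}\{f\mid y\in X,\ f\in H(y)\}$.

Convexity is not required. Subject to (M2), the definition covers linear and mixed-binary linear formulations of any size. It also covers second-order cone and semidefinite formulations for which $H$ is closed.

**Theorem 4.** *Let $n\ge2$ and $d\ge2$. If the states are equally likely and either $d=2$ or $n=2$, the least number of objectives in an exact model is $n$. In every other case it is $n+1$, and it is attained by problem (7).*

The proof is in Appendix A.4. A dimension count shows that, with only $n$ objectives, the objective values must be local coordinates on an open set of return vectors. Every strict improvement must then dominate some small step that increases these coordinates. For SSD, unequal probabilities allow an improvement that dominates no such step. For $d\ge3$ and $n\ge3$, the coordinates would contradict a local version of Theorem 3(2).

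## 5. An example in project selection

Let $p=(1/3,2/3)$, and suppose that one of three projects must be chosen.

| Project | Returns | Minimum | Mean |
|---|---|---|---|
| 1 | $(0,9)$ | 0 | 6 |
| 2 | $(3,3)$ | 3 | 3 |
| 3 | $(1,6)$ | 1 | 13/3 |

By Lemma 1(3), all three projects are efficient of every order $d\ge2$.

Problem (13) of Liesiö et al. (2023) maximizes $\alpha_1L_y(Q_1)+\alpha_2L_y(Q_2)$ with positive weights. Consistency with project 3 requires $Q_2>1/3$. On $\{y_1\le y_2\}$ this objective is then linear and strictly increasing in $y_2$. Since

$$\tfrac23(0,9)+\tfrac13(3,3)=(1,7),$$

project 1 or project 2 scores strictly higher than project 3. Convexity therefore cannot simply be dropped from their theorem.

In problem (8), $\Gamma_2(w)=w_1+2w_2+3\max\{w_1,w_2\}$ and $\kappa=6$. Formula (5) gives $B_2^{-1}(1,6)=(-24/7,\,11/7)$. By the proof of Theorem 2, project 3 is Pareto optimal with objective vector $(-24/7,\,11/7,\,29/9)$.

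## 6. Implications and conclusions

On a finite state space, integer decisions, unequal probabilities and higher orders of dominance can be handled together by one exact model. It has one more objective than the classical SSD model for equally likely states. Within the class of Definition 3, this extra objective is unavoidable outside the cases listed in Theorem 4.

These results concern formulations, and we make no claim about running times. Problems with many objectives remain demanding, and one efficient portfolio may be paired with many Pareto optimal benchmarks. The lower bounds also do not exclude smaller models tailored to a particular return matrix. Natural next steps are a computational comparison with discretized models and a search for similar changes of variables for almost stochastic dominance.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Parts 1 and 2 follow from the formula for $F^d_x$. Here we use that $F_x^d$ determines $F_x^1$ by differentiation and is obtained from $F_x^2$ by integration.

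For part 3, note that $F^d_x$ vanishes exactly on $(-\infty,\min_ix_i]$. For large $t$, the difference $F^d_x-F^d_y$ is a polynomial of degree at most $d-2$, in which $t^{d-2}$ has coefficient $(p^Ty-p^Tx)/(d-2)!$.

Part 4 follows from the identities

$$g_2(y)=2\int_0^1L_y(q)\,dq,\qquad g_d(y)=-d!\int_0^\infty\frac{F^d_y(t)}{(1+t)^{d+1}}\,dt\quad(d\ge3),$$

whose integrands are continuous. The first holds because the minimum of two independent uniform variables has density $2(1-q)$. The second follows from $\int_s^\infty(t-s)^{d-1}(1+t)^{-d-1}dt=1/(d(1+s))$ for $s\ge0$. ∎

### A.2. Proof of Theorem 1

The set $\mathcal C_d$ is a closed cone by Lemma 1(1), since $B_d$ is continuous and positively homogeneous. It remains to prove the representation (6), which implies convexity for $d=2$, and to prove convexity for $d\ge3$.

**The case $d=2$.** Put $x=B_2(w)$. As observed by Dentcheva and Ruszczyński (2003), $y\succeq^2x$ is equivalent to

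$$F_y^2(x_j)\le F_x^2(x_j)\qquad\forall\, j\in N.\tag{9}$$

Indeed, $F_y^2$ is convex with slopes in $[0,1]$. The function $F_x^2$ is zero below the smallest $x_j$, affine between consecutive values, and of slope one above the largest. Note also that

$$F_x^2(x_j)=\sum_ip_i\big(\max\{w_i,w_j\}-w_i\big).$$

If (9) holds, then $\psi_{ij}=\max\{w_i,w_j\}$, $\gamma=\Gamma_2(w)$ and $\phi_{ij}=(x_j-y_i)_+$ satisfy (6).

Conversely, assume (6) and put $\varepsilon_j=\sum_ip_i(\psi_{ij}-\max\{w_i,w_j\})\ge0$. Then $\gamma\ge\Gamma_2(w)+\varepsilon_j/p_*$ for each $j$. Hence

$$F_y^2(x_j+\varepsilon_j/p_*)\le F_y^2(w_j+\gamma)\le\sum_ip_i\phi_{ij}\le F_x^2(x_j)+\varepsilon_j.$$

If $F_y^2(x_j)=0$, then (9) holds for $j$. Otherwise some $y_i<x_j$, so $F_y^2$ has slope at least $p_*$ to the right of $x_j$. The left-hand side above is then at least $F_y^2(x_j)+\varepsilon_j$, and (9) again holds for $j$.

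**The case $d\ge3$.** Let $k=d-1\ge2$. For $\beta>1$, define

$$\nu_x(t)=\Big(\sum_ip_i(t-x_i)_+^k\Big)^{1/k},\qquad\rho_\beta(x)=\max_{t\in\mathbb R}\{t-\beta\nu_x(t)\}.$$

The maximum is attained, because $\nu_x(t)\ge t-p^Tx$ for all $t$ and $\nu_x(t)=0$ for $t\le\min_ix_i$. Every maximizer is at least $\min_ix_i$. Since $\nu_x(t)$ is jointly convex in $(x,t)$, the function $\rho_\beta$ is concave and hence continuous. It satisfies $\rho_\beta(x+se)=\rho_\beta(x)+s$.

The next lemma is due to Pichler (2024, Theorem 4.3). We include a proof for completeness.

**Lemma 2.** *We have $y\succeq^dx$ if and only if $\rho_\beta(y)\ge\rho_\beta(x)$ for all $\beta>1$.*

**Proof.** Dominance means $\nu_y\le\nu_x$, which gives one direction.

Suppose that $\nu_y(t_0)>\nu_x(t_0)$, and choose $\theta\in(0,1)$ with $\theta\nu_y(t_0)>\nu_x(t_0)$. The function $\nu_y$ is convex and 1-Lipschitz, vanishes for small $t$, and is positive at $t_0$. It therefore has a subgradient $s\in(0,1]$ at $t_0$. Since $\nu_y\ge0$, we have $\nu_y(t)\ge\theta[\nu_y(t_0)+s(t-t_0)]$ for all $t$. With $\beta=1/(\theta s)>1$, this gives

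$$\rho_\beta(y)\le t_0-\beta\theta\nu_y(t_0)<t_0-\beta\nu_x(t_0)\le\rho_\beta(x).\qquad∎$$

By Lemma 2,

$$\mathcal C_d=\{(y,w)\mid\rho_\beta(w)+\Gamma_d(w)-\rho_\beta(y)\le0\ \ \forall\beta>1\}.$$

The following lemma therefore completes the proof of Theorem 1.

**Lemma 3.** *For every $\beta>1$, the function $\rho_\beta+\Gamma_d$ is convex on $\mathbb R^n$.*

**Proof.** Fix $x,v\in\mathbb R^n$, and write $\Delta_hf=f(x+hv)+f(x-hv)-2f(x)$. We show that

$$\liminf_{h\downarrow0}\ h^{-2}\Delta_h(\rho_\beta+\Gamma_d)\ge0.\tag{10}$$

This suffices by Schwarz's classical argument. Restrict the function to a line with parameter $s$ and add $\varepsilon s^2$. By (10), the result has no local maximum, even after an affine function is subtracted. Being continuous, it lies below its chords. Now let $\varepsilon\downarrow0$.

Every term of (3) is convex, so any of them may be discarded when bounding $\Delta_h\Gamma_d$ from below. Let $t$ attain $\rho_\beta(x)$, and put

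$$u=te-x,\qquad S=\{i\mid u_i\ge0\}\ne\emptyset.$$

Choose $l,j\in S$ with $x_l=\min_Sx_i$ and $x_j=\max_Sx_i$, and let $\delta=x_j-x_l$. Under small changes of $x$ and $t$, the states outside $S$ contribute nothing to $\nu$.

*Case 1: $\delta=0$.* Let $v_-$ and $v_+$ be the least and greatest values of $v$ on $S$. Using the threshold $t+hv_-$ at the point $x+hv$ increases no shortfall in $S$. Hence $\rho_\beta(x+hv)\ge\rho_\beta(x)+hv_-$ for small $h>0$. Likewise, $\rho_\beta(x-hv)\ge\rho_\beta(x)-hv_+$. Thus

$$\Delta_h\rho_\beta\ge-h(v_+-v_-).$$

Take $i,i'\in S$ with $v_i=v_+$ and $v_{i'}=v_-$. Since $x_i=x_{i'}$, the term $(i,i,i')$ of (3) gives $\Delta_h\Gamma_d\ge2\sqrt2Mh(v_+-v_-)$. As $M\ge3$, inequality (10) follows.

*Case 2: $\delta>0$.* Here $u_l\ge\delta>0$, and $0\le u_i\le u_l$ on $S$. Since $x_j\ne x_l$, there are scalars $a,c$ and a vector $z$ with

$$v=ce+ax+z,\qquad z_l=z_j=0.$$

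At the point $x+hv$, use the threshold $t+h(c+at)$. For small $|h|$ this gives

$$\rho_\beta(x+hv)\ge t+h(c+at)-\beta\chi(h),\qquad\chi(h)=\Big(\sum_{i\in S}p_i\,|(1+ha)u_i-hz_i|^k\Big)^{1/k},$$

with equality at $h=0$. Since $k\ge2$ and $u_l>0$, the function $\chi$ is twice continuously differentiable near zero. Hence $\liminf h^{-2}\Delta_h\rho_\beta\ge-\beta\chi''(0)$.

Let $\chi_0(s)=(\sum_Sp_i|u_i-sz_i|^k)^{1/k}$. Then $\chi(h)=(1+ha)\chi_0(h/(1+ha))$, so $\chi''(0)=\chi_0''(0)$. Differentiating $\chi_0^k$ twice and dropping the nonnegative term containing $\chi_0'(0)^2$ yields

$$\chi_0''(0)\le(k-1)\,\nu_x(t)^{1-k}\sum_{i\in S}p_iu_i^{k-2}z_i^2,$$

where $0^0=1$. The function $\nu_x$ is differentiable at $t$, and optimality of $t$ gives $\beta\,\nu_x(t)^{1-k}\sum_Sp_iu_i^{k-1}=1$. Therefore

$$\beta\chi''(0)\le(k-1)\frac{\sum_Sp_iu_i^{k-2}z_i^2}{\sum_Sp_iu_i^{k-1}}\le\frac{k-1}{p_*u_l}\sum_{i\in S}z_i^2\le\frac{k-1}{p_*\delta}\sum_{i\in S}z_i^2.\tag{11}$$

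Now consider the terms $(i,j,l)$ of (3) with $i\in S$. The square root in such a term is the Euclidean norm of $\xi=(x_i-x_l,\delta)$, and $|\xi|\le\sqrt2\,\delta$. As $x$ moves in the direction $v$, the vector $\xi$ moves in the direction $a\xi+(z_i,0)$. The second derivative of its norm is thus

$$\frac{\delta^2z_i^2}{|\xi|^3}\ge\frac{z_i^2}{2\sqrt2\,\delta}.$$

Consequently,

$$\liminf_{h\downarrow0}h^{-2}\Delta_h\Gamma_d\ge\frac M{2\sqrt2\,\delta}\sum_{i\in S}z_i^2.$$

Since $M=3(k-1)/p_*$, this is at least the bound in (11), and (10) follows. ∎

### A.3. Proof of Theorem 3

A *crown of size $J\ge2$* consists of vectors $a^1,\dots,a^J$ and $b^1,\dots,b^J$ such that $b^j\succ a^i$ whenever $i\ne j$, while $b^i\succeq a^i$ fails for every $i$. The first lemma is the argument of Dushnik and Miller (1941).

**Lemma 4.** *Let $f$ map a set containing a crown of size $J$ into $\mathbb R^K$. Suppose that on this set, $y\succ x$ holds if and only if $f(y)\ge f(x)$ and $f(y)\ne f(x)$. Then $K\ge J$.*

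**Proof.** Suppose that $f(a^i)\le f(b^i)$ for some $i$. Equality must hold, since $b^i\succ a^i$ fails. For $j\ne i$ we then have $f(a^j)\le f(b^i)=f(a^i)\le f(b^j)$ and $f(a^j)\ne f(b^i)$. This gives $b^j\succ a^j$, a contradiction.

Hence each $i$ has a coordinate $c$ with $f_c(a^i)>f_c(b^i)$. If two indices $i\ne j$ shared such a coordinate, we would get

$$f_c(a^i)>f_c(b^i)\ge f_c(a^j)>f_c(b^j)\ge f_c(a^i),$$

which is impossible. ∎

The hypothesis of Theorem 3 is exactly the condition on $f$ in Lemma 4. The lower bounds thus follow once suitable crowns are found.

**Part 1.** Let $p_*=q_1<\dots<q_D=1$ be the positive event probabilities, where $D=D(p)$. Every Lorenz curve vanishes at zero and has all its kinks among these points. Hence $y\succeq^2x$ if and only if $L_y(q_j)\ge L_x(q_j)$ for all $j$. So the $D$ objectives $L_y(q_j)$ suffice.

Let $a^i$ equal $2q_i-q_i^2/q_1$ in one state of probability $q_1$, and $2q_i$ in all other states. Then

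$$L_{a^i}(q_j)=2q_iq_j-q_i^2=q_j^2-(q_j-q_i)^2\qquad\forall\, j.$$

Let $\delta>0$ be small. For $j<D$, the polygon through $(0,0)$, $(q_j,q_j^2-\delta)$ and $(1,1)$ is convex. It is the Lorenz curve of a vector $b^j$ that takes one value on an event of probability $q_j$ and another on its complement. Put $b^D=(1-\delta)e$. By strict convexity of $q^2$, for all sufficiently small $\delta$,

$$L_{b^j}(q_j)=q_j^2-\delta,\qquad L_{b^j}(q_i)\ge q_i^2\quad(i\ne j).$$

If also $\delta<\min_{i\ne j}(q_i-q_j)^2$, these vectors form a crown of size $D$. Adding a common constant makes them nonnegative.

**Part 2** follows from the next lemma, whose local form is needed again in Appendix A.4.

**Lemma 5.** *If $d\ge3$ and $n\ge3$, every nonempty open subset of $\mathbb R^n$ contains crowns of every size $J\ge2$.*

**Proof.** Let $k=d-1$. Choose $x$ in the open set and label the states so that $x_1<x_2<x_3$. Only these three coordinates will vary, so the other states cancel in all comparisons.

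Put $P_y(t)=p_1(t-y_1)^k+p_2(t-y_2)^k$. At $(x_1,x_2)$, the map $(y_1,y_2)\mapsto(P_y(x_3),P_y'(x_3))$ has Jacobian determinant

$$k^2(k-1)p_1p_2\,[(x_3-x_1)(x_3-x_2)]^{k-2}(x_2-x_1)\ne0.$$

Let $\ell(s)=c_0+c_1s$ be affine, and let $\varepsilon>0$ be small. By the inverse function theorem, a displacement of $(y_1,y_2)$ of size $O(\varepsilon^{k-1})$ changes the value of this map by $(c_0\varepsilon^k,c_1\varepsilon^{k-1})$. Taylor's formula then gives

$$(P_y-P_x)(x_3+\varepsilon s)=\varepsilon^k\ell(s)+O(\varepsilon^{k+1})\quad\text{uniformly for }|s|\le1.$$

We say that such a pair $(y_1,y_2)$ *realizes* $\ell$.

The function $\omega(s)=p_3(1+s)^k$ is strictly convex on $[-1,1]$. Let $\ell_1,\dots,\ell_J$ be its tangents at distinct points $s_1,\dots,s_J\in(-1,1)$. Choose $\eta>0$ such that $\omega-(\ell_i+\ell_j)/2>\eta$ on $[-1,1]$ whenever $i\ne j$. Define the vectors as follows:

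- $a^i_3=x_3-\varepsilon$, and $(a^i_1,a^i_2)$ realizes $-\ell_i/2$.
- $b^j_3=x_3+\varepsilon$, and $(b^j_1,b^j_2)$ realizes $\ell_j/2+\eta$.

For small $\varepsilon$ they all lie in the open set. With $G_{ij}=F^d_{a^i}-F^d_{b^j}$, we have

$$k!\,\varepsilon^{-k}G_{ij}(x_3+\varepsilon s)\ \longrightarrow\ \omega(s)-\tfrac12\big(\ell_i(s)+\ell_j(s)\big)-\eta$$

uniformly on $[-1,1]$ as $\varepsilon\downarrow0$.

If $i=j$, the limit equals $-\eta$ at $s_i$. Hence $b^i\succeq a^i$ fails for small $\varepsilon$.

If $i\ne j$, the limit is positive and strictly convex, and its minimum lies between $s_i$ and $s_j$. So for small $\varepsilon$, the function $G_{ij}$ is positive on $I=[x_3-\varepsilon,x_3+\varepsilon]$. It is also smaller at some interior point of $I$ than at both endpoints.

It remains to show that $G_{ij}\ge0$ outside $I$. The function $F^1_{a^i}-F^1_{b^j}$ is supported on three disjoint intervals and has constant sign on each. It therefore changes sign at most twice. Integration from $-\infty$ cannot increase the number of sign changes, so $G_{ij}'$ also changes sign at most twice.

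Now $G_{ij}$ vanishes for small $t$. A negative value to the left of $I$ would force the signs $-,+,-,+$ on $G_{ij}'$. A negative value to the right of $I$ would force $+,-,+,-$. Both are impossible, so $b^j\succ a^i$. ∎

### A.4. Proof of Theorem 4

**Upper bounds.** Problem (7) corresponds to

$$H=\{(y,w,f_0)\mid y\ge0,\ (y,w)\in\mathcal C_d,\ f_0\le g_d(y)\}.$$

This set is closed, and it is semialgebraic by the Tarski–Seidenberg theorem. Condition (M1) holds because $B_d$ is nondecreasing. Condition (M2) holds because $w'\ge w$ and $(y,w')\in\mathcal C_d$ imply $p^Tw'\le p^Ty-\Gamma_d(w)$. The model is exact by Theorem 2.

For equal probabilities and $d=2$, the inequalities $f_j\le L_y(j/n)$, $j\in N$, define an exact model with $n$ objectives. For two equally likely states, these objectives are half the minimum and the mean. By Lemma 1, all orders $d\ge2$ then coincide, so the same model applies.

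**Lower bounds.** We use the following facts (van den Dries, 1998, Chapters 3, 4 and 6):

- Semialgebraic maps do not increase dimension.
- A nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A=\dim\operatorname{cl}A$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an $n$-dimensional subset of $\mathbb R^n$ is continuous on some nonempty open subset of $\mathbb R^n$.

Let $H$ be an exact model with $K$ objectives. Let $\Omega\subset(0,1)^n$ be any product of $n$ pairwise disjoint compact intervals of positive length. Distinct points of $\Omega$ have distinct distributions. For $f\in\mathbb R^K$, define the compact set

$$Y(f)=\{y\in[0,1]^n\mid f\in H(y)\}.$$

*Step 1. If $y\succ x$ and $f\in H(x)$, then some $f'\in H(y)$ satisfies $f'\ge f$ and $f'\ne f$.*

By (M2) and closedness, $H(x)$ has a maximal element $f''\ge f$. Since $x$ is not efficient in $\{x,y\}$, the pair $(x,f'')$ is not Pareto optimal for that set. The vector that improves on $f''$ cannot lie in $H(x)$, so it lies in $H(y)$.

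*Step 2. For $x\in\Omega$ and $\varepsilon>0$, there is $f_\varepsilon\in H(x)$ such that $y+\varepsilon e\succeq x$ for all $y\in Y(f_\varepsilon)$.*

Let $X$ consist of $x$ and those points of $\varepsilon\mathbb Z^n\cap[0,1+\varepsilon]^n$ that do not weakly dominate $x$. Then $x$ is efficient in $X$, so some pair $(x,f_\varepsilon)$ is Pareto optimal.

Given $y\in Y(f_\varepsilon)$, take the grid point $y'$ with $y_i<y_i'\le y_i+\varepsilon$ for all $i$. Since $y'\succ y$, Step 1 shows that $H(y')$ contains an improvement on $f_\varepsilon$. Thus $y'\notin X$, and so $y+\varepsilon e\ge y'\succeq x$.

*Step 3. We have $K\ge n$.*

On $W=\{f\mid Y(f)\cap\Omega\ne\emptyset\}$, choose a semialgebraic map $\theta$ such that $\theta(f)$ minimizes $g_d$ over $Y(f)\cap\Omega$. Define the semialgebraic function

$$\eta(f)=\min\{s\ge0\mid y+se\succeq\theta(f)\ \ \forall\, y\in Y(f)\}.$$

The minimum exists because $s=1$ qualifies and $\succeq$ is closed.

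Fix $x\in\Omega$ and take $f_\varepsilon$ from Step 2. Every limit point $z\in\Omega$ of $\theta(f_\varepsilon)$ as $\varepsilon\downarrow0$ satisfies $z\succeq x$ and $g_d(z)\le g_d(x)$. By Lemma 1, $z$ and $x$ have the same distribution, so $z=x$. Hence $\theta(f_\varepsilon)\to x$, and

$$\eta(f_\varepsilon)\le\varepsilon+\|\theta(f_\varepsilon)-x\|_\infty\to0.$$

The set $A=\{(\theta(f),\eta(f))\mid f\in W\}$ has dimension at most $K$, and its closure contains $\Omega\times\{0\}$. Therefore $K\ge n$.

*Step 4. Consequences of $K=n$.*

Assume from now on that $K=n$. Then $\dim(\operatorname{cl}A\setminus A)<n$, so the set $\{x\in\Omega\mid(x,0)\in A\}$ has dimension $n$. By selection, there are a nonempty open set $U\subset\Omega$ and a continuous map $\Phi:U\to W\subseteq\mathbb R^n$ with $\theta(\Phi(x))=x$ and $\eta(\Phi(x))=0$.

The map $\Phi$ is injective. By invariance of domain, it is a homeomorphism onto an open subset of $\mathbb R^n$. By construction, for $x\in U$,

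$$\Phi(x)\in H(x),\qquad\text{and}\qquad y\in Y(\Phi(x))\ \Rightarrow\ y\succeq x.\tag{12}$$

Together with (M1), this gives

$$\Phi(z)\ge\Phi(x)\ \Rightarrow\ z\succeq x\qquad(x,z\in U).\tag{13}$$

We also obtain the following property.

> (P) If $x\in U$, $y\in[0,1]^n$ and $y\succ x$, then there are points $z\in U\setminus\{x\}$ arbitrarily close to $x$ with $\Phi(z)\ge\Phi(x)$ and $y\succeq z\succeq x$.

To see this, apply Step 1 to $f=\Phi(x)$ and obtain $f'\in H(y)$. By (M1), the segment from $f$ to $f'$ lies in $H(y)$. Its points near $f$ have the form $\Phi(z)$ with $z$ near $x$. Now apply (12) and (13).

*Step 5. The assumption $K=n$ fails if the probabilities are not all equal and either $d=2$ or $n=2$.*

Label the states so that $p_1<p_2$. Choose $\Omega$ so that its points satisfy $x_2<x_1<x_3<\dots<x_n$. For $x\in U$, define

$$y_1=x_2,\qquad y_2=x_2+\frac{p_1}{p_2}(x_1-x_2),\qquad y_i=x_i\quad(i\ge3).$$

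Then $p_1y_1+p_2y_2=p_1x_1+p_2x_2$ and $x_2<y_2<x_1$. So $F^2_y=F^2_x$ outside $(x_2,x_1)$. On this interval $F^2_x$ is affine, while $F^2_y$ is convex and has a kink. Hence $y\succ^2x$, and so $y\succ^dx$.

Take $z\ne x$ from (P). Since $x$ and $y$ have the same minimum and the same mean, Lemma 1(3) gives $z_2=x_2$ and $p^Tz=p^Tx$. If $n=2$, this forces $z=x$.

If $d=2$, then $F^2_z=F^2_x$ on $[x_1,\infty)$, because $F_z^2$ lies between $F_y^2$ and $F_x^2$. As $z\in\Omega$, comparing kinks gives $z_i=x_i$ for $i\ge3$. Equality of the means then gives $z=x$. Both cases contradict $z\ne x$.

*Step 6. The assumption $K=n$ fails if $d\ge3$ and $n\ge3$.*

Take a closed ball $U_1\subset U$ with center $x^0$. There is an open ball $U_0\subset U_1$ around $x^0$ with this property: if $x,y\in U_0$, $z\in U_1$ and $y\succeq z\succeq x$, then $z$ is interior to $U_1$. Otherwise, passing to a limit would give a boundary point of $U_1$ with the same distribution as $x^0$.

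Let $x,y\in U_0$ with $y\succ x$. Choose $z$ to maximize $e^T\Phi(z)$ over the nonempty compact set

$$\{z\in U_1\mid\Phi(z)\ge\Phi(x),\ y\succeq z\}.$$

By (13), $z\succeq x$, so $z$ is interior to $U_1$. If $z\ne y$, then $y\succ z$, and (P) applied at $z$ contradicts maximality. Hence $z=y$ and $\Phi(y)\ge\Phi(x)$.

Together with (13) and injectivity, this shows that on $U_0$, $y\succ x$ holds exactly when $\Phi(y)\ge\Phi(x)$ and $\Phi(y)\ne\Phi(x)$. By Lemma 5, $U_0$ contains a crown of size $n+1$. This contradicts Lemma 4.

Steps 5 and 6 cover every case in which the theorem asserts that $n+1$ objectives are needed. ∎

## References

Dentcheva, D., & Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM Journal on Optimization, 14*(2), 548–566.

Dushnik, B., & Miller, E. W. (1941). Partially ordered sets. *American Journal of Mathematics, 63*(3), 600–610.

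Fang, Y., & Post, T. (2017). Higher-degree stochastic dominance optimality and efficiency. *European Journal of Operational Research, 261*(3), 984–993.

Hack, P., Braun, D. A., & Gottwald, S. (2022). The infinite information gap between mathematical and physical representations. arXiv:2203.16272.

Hartman, P. (1959). On functions representable as a difference of convex functions. *Pacific Journal of Mathematics, 9*(3), 707–713.

Isermann, H. (1974). Proper efficiency and the linear vector maximum problem. *Operations Research, 22*(1), 189–191.

Kopa, M., & Post, T. (2015). A general test for SSD portfolio efficiency. *OR Spectrum, 37*(3), 703–734.

Krokhmal, P. (2007). Higher moment coherent risk measures. *Quantitative Finance, 7*(4), 373–387.

Kuosmanen, T. (2004). Efficient diversification according to stochastic dominance criteria. *Management Science, 50*(10), 1390–1406.

Lakshmanan, R., Pichler, A., & Kopa, M. (2025). Higher-order stochastic dominance constraints in optimization. arXiv:2501.14565.

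Liesiö, J., Kallio, M., & Argyris, N. (2023). Incomplete risk-preference information in portfolio decision analysis. *European Journal of Operational Research, 304*(3), 1084–1098.

Löhne, A., & Weißing, B. (2016). Equivalence between polyhedral projection, multiple objective linear programming and vector linear programming. *Mathematical Methods of Operations Research, 84*(2), 411–426.

Longarela, I. (2016). A characterization of the SSD-efficient frontier of portfolio weights by means of a set of mixed-integer linear constraints. *Management Science, 62*(12), 3549–3554.

Ogryczak, W. (2000). Multiple criteria linear programming model for portfolio selection. *Annals of Operations Research, 97*, 143–162.

Ogryczak, W., & Ruszczyński, A. (2002). Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization, 13*(1), 60–78.

Pichler, A. (2024). Higher order measures of risk and stochastic dominance. arXiv:2402.15387.

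Post, T. (2003). Empirical tests for stochastic dominance efficiency. *The Journal of Finance, 58*(5), 1905–1932.

Roman, D., Darby-Dowman, K., & Mitra, G. (2006). Portfolio construction based on stochastic dominance and target return distributions. *Mathematical Programming, 108*(2–3), 541–569.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.

Yitzhaki, S. (1982). Stochastic dominance, mean variance, and Gini's mean difference. *The American Economic Review, 72*(1), 178–185.
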